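# The Regret Exponent of Universal Denoising on Additive Channels above a Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a universal denoiser can approach the $k$-th order sliding window denoiser of least expected loss on a length-$n$ individual sequence, when $k$ may be proportional to $\ln n$. The channel is any invertible additive-noise channel on a finite abelian group, with singular values $\sigma_1,\dots,\sigma_M$. The loss function is any for which denoising is non-trivial. If $k$ is large and the rate $R=(\ln n)/2k$ is at least an explicit critical rate, we show that the minimax regret is

$$\min_{0\le p\le2}\left(\frac{(\sigma_1^p+\dots+\sigma_M^p)^{2k}}{n}\right)^{\frac1{2+p}}$$

up to a factor polynomial in $k$. Below the critical rate this formula fails, and we determine the exponent of the regret within a factor of $9/8$.

On the binary symmetric channel with crossover probability $\delta<1/2$ and Hamming loss, we also show that the Discrete Universal Denoiser (DUDE) has the optimal exponent for $R\ge\ln\frac2{1-2\delta}$, and loses a power of $n$ for $\ln2<R<\ln\frac2{1-2\delta}$.

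## 1 Introduction

A universal denoiser estimates an unknown sequence from its image under a known noisy channel. A standard benchmark, which goes back to the compound decision problem [3], is the least expected loss on that sequence of a rule that sees $k$ noisy symbols on either side of each position. On an alphabet of size $M$, the DUDE [1] exceeds this benchmark by $\mathcal O(\sqrt{kM^{2k}/n})$. Viswanathan and Ordentlich [2] proved that every denoiser has regret $\Omega(c^k/\sqrt n)$ when $k$ is fixed, so the DUDE is then optimal up to a constant. For a stronger benchmark, which also knows the noise realization, they allowed $k=o(\ln n)$.

Denoisers are meant to be run with windows that grow with the data, and the natural scale is $k$ proportional to $\ln n$. At that scale a factor exponential in $k$ is a power of $n$. The results of [1, 2] then neither identify the rate of convergence nor decide whether the DUDE attains it. Later work on adapting to the order [4] and to shifts [5] retains the term $M^k/\sqrt n$.

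In this paper we answer both questions for invertible additive channels, above a critical value of the rate $R=(\ln n)/2k$. The answer has three regimes.

- At high rates the minimax regret is $M^k/\sqrt n$, up to a factor polynomial in $k$.
- At intermediate rates it is governed by a Schatten norm of the channel matrix, whose order $p$ moves from $0$ to $2$ as the window grows.
- Just above the critical rate it is the *fourth* root of $(\sum_j\sigma_j^2)^{2k}/n$.

In the last two regimes the optimal regret is smaller than $M^k/\sqrt n$ by a power of $n$. Below the critical rate our upper and lower exponents differ by a factor of at most $9/8$, and we do not close this gap. The gap is absent when the noise is uniform on its support.

The upper bound uses the fact that contexts have themselves passed through the channel, so that few of the possible window rules are ever needed. We select among these few with an unbiased loss estimate, as in [4, 5]. The passage from $L^1$ coverings to risk bounds follows Yatracos [6]. Our coverings combine Maurey's sampling argument [7] with two truncations. One is spectral, in the manner of entropy bounds for convex hulls [8]. The other is taken from channel resolvability and soft covering [9, 10].

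The lower bound takes from [2] the idea of averaging over a source for which two decisions are tied. The *i.i.d.* sources used there do not in general have enough typical contexts. Sources with memory raise a new difficulty, because an unrestricted denoiser can use positions and distant symbols to beat the benchmark. We construct a nearly uniform source with exact ties on which such information is useless. We then hide in it a random signal that only the benchmark can use.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 bounds the regret of the DUDE from below, and Section 7 discusses the results.

## 2 Notation

The alphabet $\mathcal A$ is a finite abelian group of order $M\ge2$. The channel is *additive*: its transition matrix is $\mathbf\Pi(x,z)=w(z-x)$ for a noise distribution $w$. We assume that $\mathbf\Pi$ is invertible. Its singular values $\sigma_1,\dots,\sigma_M\in(0,1]$ are the moduli of the Fourier coefficients of $w$. The loss function $\Lambda$ is scaled to take values in $[0,1]$.

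The loss of a denoiser $\hat X^n:\mathcal A^n\to\mathcal A^n$ is

$$L_{\hat X^n}(x^n,z^n)=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,\hat X^n(z^n)[i]\big).$$

We call the positions in this sum *scored*. The *context* of position $i$ is $\mathbf C_i=(Z_{i+j})_{0<|j|\le k}$. A *symbol rule* is a map $s:\mathcal A\to\mathcal A$, and its expected loss on input $x$ is

$$\bar\Lambda(x,s)=\sum_z\mathbf\Pi(x,z)\Lambda(x,s(z)).$$

A $k$-th order sliding window denoiser $f$ assigns a symbol rule $f(\mathbf c)$ to each context $\mathbf c$, and applies $f(\mathbf C_i)$ to $Z_i$. As in [2], put

$$\bar D_k(x^n)=\min_f\mathbb E\,L_f(x^n,Z^n),\qquad \bar R_k(\hat X^n)=\max_{x^n}\big\{\mathbb E\,L_{\hat X^n}(x^n,Z^n)-\bar D_k(x^n)\big\}.$$

The *minimax regret* is $\bar R^*_{k,n}=\min_{\hat X^n}\bar R_k(\hat X^n)$.

The pair $(\mathbf\Pi,\Lambda)$ is *neutralizable* if no single symbol rule minimizes $\bar\Lambda(x,\cdot)$ for every $x$. This is an equivalent form of the condition in [2, Section 3.2]. For all other pairs the minimax regret is zero.

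For functions on $\mathcal A^d$, $\langle g\rangle$ denotes the uniform average. Norms and densities refer to the uniform probability measure, and $\hat g(\chi)=\langle g\bar\chi\rangle$ for a character $\chi$. The channel maps an input density $g$ to the output density

$$Tg(z)=\sum_xg(x)\prod_jw(z_j-x_j).$$

Each character is an eigenfunction of $T$. The modulus $\sigma_\chi$ of its eigenvalue is a product of $d$ singular values of $\mathbf\Pi$.

Let $\mathbf e=M^d1_{\{0\}}$ and $\psi_0=T\mathbf e$, so that $Tg$ is the normalized convolution $\psi_0*g$. For a set $\mathcal L$ of characters closed under conjugation, the function $\mathbf e_{\mathcal L}=\sum_{\chi\in\mathcal L}\chi$ is real, and

$$\|\mathbf e_{\mathcal L}\|_\infty=\|\mathbf e_{\mathcal L}\|_2^2=|\mathcal L|.$$

Any set of characters defined by a condition on $\sigma_\chi$ is closed under conjugation.

Two functions of the channel appear in our results:

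$$S_p=\sum_{j=1}^M\sigma_j^p,\qquad \kappa(\alpha)=\ln\Big(\frac1M\sum_z(Mw(z))^\alpha\Big).$$

The function $\kappa$ is convex, $\kappa(1)=0$, and $\kappa'(1)$ is the capacity $\mathsf C$. Parseval's identity gives $\kappa(2)=\ln S_2$. On $\mathcal A^d$ we have $\sum_\chi\sigma_\chi^p=S_p^d$ and $\langle\psi_0^\alpha\rangle=e^{d\kappa(\alpha)}$. Hence, for $1\le\alpha\le2$ and $t>0$,

$$\|\psi_01_{\{\psi_0>t\}}\|_1\le t^{1-\alpha}e^{d\kappa(\alpha)},\qquad \|\psi_01_{\{\psi_0\le t\}}\|_2^2\le t^{2-\alpha}e^{d\kappa(\alpha)}.\tag{1}$$

Positive constants $c,C$ depend only on $(\mathbf\Pi,\Lambda)$ and may change from line to line.

We use invertibility in the following form. For any real function $g$ on $\mathcal A^d$, any coordinate $i$, and any function $\Phi$ with $|\Phi|\le1$,

$$\Big|M^{-d}\sum_xg(x)\,\mathbb E[\Phi(x_i,Z^d)\mid X^d=x]\Big|\le C\|Tg\|_1.\tag{2}$$

To see this, let $z^{i\to y}$ be $z$ with its $i$-th symbol replaced by $y$. Then $\sum_{a,y}\mathbf\Pi^{-1}(z_i,a)\mathbf\Pi(a,y)\Phi(a,z^{i\to y})$ is a bounded function of the output alone, and it has the same conditional mean as $\Phi$.

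Finally, let $Q$ be a distribution on at most $M$ letters. Rounding each entry of $dQ$ up or down gives a type with at least $d^{-C}e^{dH(Q)}$ sequences [13]. We call it a type *nearest* to $Q$.

## 3 Main Result

Define the exponents

$$E_{\rm hi}(R)=\max_{0\le p\le2}\frac{R-\ln S_p}{2+p},\qquad E_{\rm lo}(R)=\max_{1\le\alpha\le2}\frac{(\alpha-1)R-\kappa(\alpha)}{3\alpha-2},$$

and the *critical rate*

$$R_c=4\kappa'(2)-3\kappa(2).$$

By convexity of $\kappa$, we have $R_c\ge\mathsf C$, and $E_{\rm lo}(R)>0$ exactly when $R>\mathsf C$.

**Theorem 1.** Let $\mathbf\Pi$ be an invertible additive channel and let $(\mathbf\Pi,\Lambda)$ be neutralizable. There are constants $C,k_0$ such that the following holds for all $k\ge k_0$ and $n\ge6k$, with $R=(\ln n)/2k$.

(a) If $R\ge R_c$, then

$$k^{-C}e^{-2kE_{\rm hi}(R)}\le\bar R^*_{k,n}\le Ck^{3/2}e^{-2kE_{\rm hi}(R)}.$$

(b) If $R\le R_c$, then

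$$k^{-C}e^{-2k\cdot\frac98E_{\rm lo}(R)}\le\bar R^*_{k,n}\le Ck^{3/2}e^{-2kE_{\rm lo}(R)}.$$

Both upper bounds hold at every rate. □

The quantity $e^{-2kE_{\rm hi}(R)}$ is the minimum displayed in the abstract. In part (a) we have $k=\mathcal O(\ln n)$, so the two sides differ by a power of $\ln n$.

**Example 1.** Consider the binary symmetric channel (BSC) with $0<\delta<1/2$ and Hamming loss. Here $S_p=1+(1-2\delta)^p$. For $\delta=1/4$, with rates in bits and powers of $k$ ignored, the theorem gives the following.

| Rate | Minimax regret |
|---|---|
| $R\ge2$ | $2^k/\sqrt n$ |
| $1.122\ldots\le R\le2$ | $\min_p\big((1+2^{-p})^{2k}/n\big)^{1/(2+p)}$ |
| $0.740\ldots\le R\le1.122\ldots$ | $\big((5/4)^{2k}/n\big)^{1/4}$ |

At $n=4^k$ there is on average one observation per context, and the bound for the DUDE is vacuous. The minimax regret is nevertheless $n^{-\gamma+o(1)}$, with $\gamma=\frac14\log_2\frac85\approx0.17$. □

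**Example 2.** If $w$ is uniform on its support, then $\kappa(\alpha)=(\alpha-1)\mathsf C$ and $R_c=\mathsf C$. Both exponents in (b) are then zero, so the theorem determines the regret up to a power of $k$ at every rate. One such channel is the noisy typewriter on $\mathbb Z_M$ with $M$ odd, whose singular values are $|\cos(\pi j/M)|$. □

## 4 Upper Bound

Throughout this section $m=2k$. The first lemma is a standard use of the unbiased loss estimate.

**Lemma 2.** Let $n\ge6k$. For every family $\mathcal F$ of $k$-th order sliding window denoisers there is a denoiser $\hat X^n$ such that, for all $x^n$,

$$\mathbb E\,L_{\hat X^n}\le\min_{f\in\mathcal F}\mathbb E\,L_f+Ck\sqrt{\frac{\ln(2|\mathcal F|)}n}.$$

**Proof** Put

$$\hat L_f=\frac1{n-2k}\sum_{i=k+1}^{n-k}\sum_a\mathbf\Pi^{-1}(Z_i,a)\,\bar\Lambda(a,f(\mathbf C_i)).$$

Since $Z_i$ and $\mathbf C_i$ are independent, $\mathbb E\hat L_f=\mathbb EL_f$. Changing one output symbol changes $L_f$ and $\hat L_f$ by at most $Ck/n$. By the bounded differences inequality, both are sub-Gaussian with variance parameter $Ck^2/n$. The expected maximum over $\mathcal F$ of their absolute deviations from their mean is therefore at most $Ck\sqrt{\ln(2|\mathcal F|)/n}$. The denoiser that applies a minimizer of $\hat L_f$ satisfies the claim. □

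Next we show that few functions suffice to approximate all distributions of noisy contexts.

**Lemma 3.** Let $1\le N\le M^m$ be an integer, and let $\theta$ be either

$$\big(S_p^m/N\big)^{1/p}\quad(0<p\le2)\qquad\text{or}\qquad\big(e^{m\kappa(\alpha)}N^{1-\alpha}\big)^{1/\alpha}\quad(1\le\alpha\le2).$$

There is a set of at most $e^{CmN}$ real functions on $\mathcal A^m$ that approximates every $Tg$ with $g\ge0$ and $\langle g\rangle\le1$ to within $3\theta$ in $L^1$.

**Proof** Such a $g$ is the mean of a random function that is either zero or a translate of $\mathbf e$. Let $g_N$ be the average of $N$ independent copies. It takes at most $(M^m+1)^N$ values. For every function $h$,

$$\|h*(g-g_N)\|_1\le2\|h\|_1,\qquad\mathbb E\|h*(g-g_N)\|_2^2\le\|h\|_2^2/N.\tag{3}$$

For the second choice of $\theta$, apply (1) with $t=N\theta$. This splits $\psi_0$ into a part with $L^1$ norm at most $\theta$ and a part with squared $L^2$ norm at most $N\theta^2$. By (3), some value of $Tg_N$ is within $3\theta$ of $Tg$.

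For the first choice, let $\mathcal L=\{\chi:\sigma_\chi>\theta\}$. Then

$$|\mathcal L|\le\theta^{-p}S_p^m=N,\qquad\sum_{\chi\notin\mathcal L}\sigma_\chi^2\le\theta^{2-p}S_p^m=N\theta^2.$$

Apply (3) with $h=T(\mathbf e-\mathbf e_{\mathcal L})$. For some value of $g_N$, the function $h*g_N$ is within $\theta$ of the part of $Tg$ with frequencies outside $\mathcal L$.

The remaining Fourier coefficients of $Tg$ number at most $N$ and have modulus at most $1$. Round each to accuracy $\theta/N$, which adds at most $\theta$ to the error. Since $N\le M^m$, we have $\theta\ge(\min_j\sigma_j)^m$, so $e^{Cm}$ values per coefficient suffice. Taking real parts completes the proof. □

**Proof of the upper bounds in Theorem 1** Fix $x^n$. For $a\in\mathcal A$ and $y\in\mathcal A^m$, let $M^{-m}g_a(y)$ be the fraction of scored positions with noiseless symbol $a$ and noiseless context $y$. Then

$$\mathbb E\,L_f=M^{-m}\sum_{\mathbf c}\sum_aTg_a(\mathbf c)\,\bar\Lambda(a,f(\mathbf c)).\tag{4}$$

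For each $M$-tuple of functions from Lemma 3, substitute the tuple for $(Tg_a)_a$ in (4) and choose a minimizing $f$. This defines a family $\mathcal F$ that does not depend on $x^n$. It satisfies $\ln|\mathcal F|\le CmN$, and it contains a rule with expected loss at most $\bar D_k(x^n)+6M\theta$. Lemma 2 gives

$$\bar R^*_{k,n}\le6M\theta+Ck^{3/2}\sqrt{N/n}.\tag{5}$$

If $N\ge M^m$, then (5) holds with $\theta=0$, by taking for $\mathcal F$ all $k$-th order rules.

Let $\varepsilon$ be $e^{-mE_{\rm hi}(R)}$ or $e^{-mE_{\rm lo}(R)}$. For the maximizing $p$ or $\alpha$ we have, respectively,

$$\varepsilon^{2+p}=S_p^m/n\qquad\text{or}\qquad\varepsilon^{3\alpha-2}=e^{m\kappa(\alpha)}n^{1-\alpha}.$$

Both exponents are at most $R/2$, so $n\varepsilon^2\ge1$. Take $N=\lceil n\varepsilon^2\rceil\le2n\varepsilon^2$. If $p=0$ then $N=M^m$. In all other cases the corresponding $\theta$ is at most $\varepsilon$. Thus (5) is at most $Ck^{3/2}\varepsilon$. □

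## 5 Lower Bound

For every distribution on $X^n$ and every denoiser,

$$\bar R_k(\hat X^n)\ge\mathbb E\,L_{\hat X^n}(X^n,Z^n)-\mathbb E\,\bar D_k(X^n).\tag{6}$$

Subsection 5.1 constructs a base source, and Subsection 5.2 perturbs it by random translates of a function $\phi$. Subsection 5.3 chooses $\phi$ in each regime. We assume throughout that $k$ is sufficiently large.

### 5.1 A nearly uniform source with exact ties

Write $Z_{\setminus i}$ for all outputs other than $Z_i$.

**Lemma 4.** There are a symbol $b$ and symbol rules $s_0,s_1$, independent of $k$, such that $\tau=\bar\Lambda(\cdot,s_0)-\bar\Lambda(\cdot,s_1)$ is not constant and the following holds. For some $\ell=\mathcal O(\ln k)$ there is a source, made of *i.i.d.* blocks of length $\ell$, with these properties.

(i) At every position $i$ of a complete block, $s_0(Z_i)$ is a Bayes-optimal estimate of $X_i$ given all outputs.

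(ii) At every scored position $i$, we have $\mathbb E[\tau(X_i)\mid Z_{\setminus i}]=0$ whenever $Z_j=b$ for all $0<|j-i|<\ell$.

(iii) On any $6k$ or fewer consecutive positions, the density of the source is at least $3/4$.

**Proof** Let $s_0$ be optimal for the uniform input distribution $\mathbf u$. By neutralizability, $s_0$ is not optimal for some input symbol $a$. Put $P_\beta=(1-\beta)\mathbf u+\beta\delta_a$, where $\delta_a$ is the point mass at $a$. The rule $s_0$ is optimal for $P_\beta$ exactly when $\beta$ lies in an interval $[0,\beta^*]$, with $\beta^*<1$.

Let $s_1$ be optimal on an interval immediately to the right of $\beta^*$. Then $\tau$ has mean zero under $P_{\beta^*}$ and positive mean for slightly larger $\beta$. In particular it is not constant.

Let $b$ maximize $w(b-a)$ and put $\omega=Mw(b-a)$. Invertibility implies $\omega>1$. Let $\ell$ be the least integer with $\omega^{\ell-1}\ge k^2$, and put

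$$\lambda=\frac{\beta^*}{1-\beta^*}\,\omega^{1-\ell}.$$

Each block is uniform with probability $1/(1+\lambda)$, and is otherwise the run $aa\cdots a$.

Given $Z_{\setminus i}$, the symbol $X_i$ has distribution $P_\beta$, where

$$\frac\beta{1-\beta}=\lambda\prod_{j\ne i}Mw(Z_j-a)\le\frac{\beta^*}{1-\beta^*}$$

and the product is over the block containing $i$. Every estimate of $X_i$ applies to $Z_i$ a symbol rule chosen from $Z_{\setminus i}$, so (i) follows. Under the condition in (ii) the inequality is an equality, wherever $i$ lies in its block. Finally $\lambda\le C/k^2$, so $(1+\lambda)^{-6k}\ge3/4$, which gives (iii). □

We call this the *base source*, and write $D_0$ for the expected loss of $s_0$ on it. A *tie context* is a context $\mathbf c$ with $c_j=b$ for $0<|j|<\ell$.

**Example 3.** For the BSC with Hamming loss, take $a=b=0$. Then $s_0$ keeps the observed symbol, $s_1$ always outputs $0$, and $\beta^*=1-2\delta$. The base source consists of fair bits with rare runs of zeros. The runs are just frequent enough that a $1$ surrounded by zeros is as likely to be an error as to be correct. □

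### 5.2 Hiding a signal

Put $d=2(k-\ell)$. The next lemma reduces the lower bound to finding one function on $\mathcal A^d$.

**Lemma 5.** For every $\gamma>0$ there are constants $C_\gamma,k_\gamma$ with the following property. Let $k\ge k_\gamma$, $n\ge6k$ and $B=k^\gamma$. Suppose that an integer $N\ge1$, a number $\varepsilon>0$ and a real function $\phi$ on $\mathcal A^d$ satisfy the following conditions, where $\psi=T\phi$.

(W1) $\phi=\phi_1+\phi_2$, with $\phi_1\ge0$, $\langle\phi_1\rangle\le1$, $\|\phi_2\|_\infty\le BN$ and $\|\phi_2\|_2^2\le BN$.

(W2) $\big\langle\min\{|\psi|/N,\ \psi^2/N^2\}\big\rangle\le B/n$.

(W3) $\psi=\psi_1+\psi_2$, with $\|\psi_1\|_1\le B\varepsilon$, $\|\psi_2\|_2\le B\varepsilon\sqrt N$ and $\max_\chi|\hat\psi_2(\chi)|\le B\varepsilon$.

(W4) $\big\langle\min\{\psi^2,\ N^2\varepsilon^2\}\big\rangle\ge N\varepsilon^2/B$.

Then $\bar R^*_{k,n}\ge k^{-C_\gamma}\varepsilon$.

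The signal will be an average of $N$ random translates of $\phi$. Condition (W1) keeps the source non-negative. Condition (W2) prevents a denoiser from learning any one translate, and (W3) prevents it from combining slight knowledge of many. Condition (W4) says that the signal has size about $\varepsilon$ at the channel output.

**Proof** *The source.* Choose a multiple $F$ of $\ell$ with $4k+2\le F\le6k$. Divide the sequence into $J=\lfloor n/F\rfloor$ *frames* of length $F$ and a remainder. Note that $J/n\ge1/(12k)$.

The first $2k+1$ positions of a frame form its *packet*, which we index by $-k,\dots,k$. For a packet $x$, let $x^\circ\in\mathcal A^d$ consist of the coordinates with $\ell\le|j|<k$. Put

$$v=\frac{\tau-\langle\tau\rangle}{\|\tau-\langle\tau\rangle\|_\infty},\qquad V(x)=v(x_{-k})\,v(x_0)\,v(x_k).$$

Then $\langle v\rangle=0$, $\langle v\tau\rangle>0$ and $Tv\ne0$. Both $|V|$ and $|TV|$ are at most $1$.

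Let $\Theta=(Y_j,\zeta_j)_{j\le N}$ consist of independent uniform elements of $\mathcal A^d\times\{-1,1\}$. Define a function on frames, depending only on the packet, by

$$\Delta(x)=\frac1N\sum_{j=1}^N\Big[\phi(x^\circ-Y_j)\big(1+\zeta_jV(x)\big)-\langle\phi\rangle\Big].$$

Each summand has average zero in $x$, and expectation zero for fixed $x$. At the output,

$$H:=T\Delta=\frac1N\sum_jh_j,\qquad h_j(z)=\psi(z^\circ-Y_j)\big(1+\zeta_jTV(z)\big)-\langle\psi\rangle.$$

Let $\mathcal G$ be the event $\min_x\Delta(x)\ge-2Bk^2$. The contribution of $\phi_1$ to $\Delta(x)$ is at least $-1$. The contribution of $\phi_2$ is a sum of independent centered terms, each bounded by $3B$, with total variance at most $4B$. By Bernstein's inequality it is below $-Bk^2$ with probability at most $e^{-k^2/10}$. A union bound over packets gives $\Pr(\mathcal G^c)\le e^{-k^2/20}$.

Splitting $\psi$ as in (W3) gives $\mathbb E\|H\|_1^2\le CB^2\varepsilon^2$. By the Cauchy–Schwarz inequality,

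$$\varrho:=\mathbb E\big[\|H\|_11_{\mathcal G^c}\big]\le CB\varepsilon\,e^{-k^2/40}.\tag{7}$$

Let $\mu_0$ be the base density on a frame, and let $0<\eta\le1/(8Bk^2)$ be a number to be chosen. Given $\Theta$, draw the frames independently with density

$$\mu_0+\eta1_{\mathcal G}\Delta.$$

This density is at least $1/2$, by Lemma 4(iii). Draw the remainder independently from the base source.

*The benchmark.* A window of length $2k+1$ meets at most one packet. Also, $\Delta$ has zero marginal on any set of positions disjoint from its packet. Given $\Theta$, the density on a window is therefore the base density plus $\eta1_{\mathcal G}$ times a linear function of $\Delta$. The image of that function under $T$ has $L^1$ norm at most $\|H\|_1$. By (2) and $\mathbb E\Delta=0$, the expected loss of $s_0$ is at most $D_0+C\eta\varrho$.

Given $\Theta$, replacing $s_0$ by $s_1$ in a tie context $\mathbf c$ lowers the expected loss by

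$$\frac1{n-2k}\sum_{i=k+1}^{n-k}\mathbb E\big[\tau(X_i)1_{\{\mathbf C_i=\mathbf c\}}\,\big|\,\Theta\big].$$

The base source contributes nothing to this sum, by Lemma 4(ii). So the sum equals $\eta1_{\mathcal G}G(\mathbf c)$, where $G(\mathbf c)$ is linear in $\Delta$. In particular $\mathbb EG(\mathbf c)=0$, and (2) gives $\sum_{\mathbf c}|G(\mathbf c)|\le C\|H\|_1$. Here and below, sums over $\mathbf c$ run over tie contexts.

Write $G=G_0+G_1$, where $G_1$ comes from the terms of $\Delta$ that contain the signs $\zeta_j$. A window that does not coincide with a packet misses one of its two end positions, and $v$ averages to zero there. Only the $J$ windows that coincide with packets contribute to $G_1$. Thus

$$G_1(\mathbf c)=\frac J{n-2k}\,M^{-2k}\,\langle v\tau\rangle\;Tv(c_{-k})\,Tv(c_k)\cdot\frac1N\sum_j\zeta_j\psi(\mathbf c^\circ-Y_j).$$

Reversing all signs fixes $G_0$ and negates $G_1$. Hence

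$$\mathbb E\,G(\mathbf c)^+=\tfrac12\mathbb E|G(\mathbf c)|\ge\tfrac12\mathbb E|G_1(\mathbf c)|.$$

To bound the last expectation, put

$$W=\sum_j\min\{1,\ \psi(\mathbf c^\circ-Y_j)^2/(N\varepsilon)^2\},\qquad \mu=\mathbb EW.$$

Then $\mu\ge1/B$ by (W4), and $\mathbb EW^2\le\mu^2+\mu$. The inequalities of Khintchine and Hölder give

$$\mathbb E\Big|\frac1N\sum_j\zeta_j\psi(\mathbf c^\circ-Y_j)\Big|\ge\frac\varepsilon{\sqrt2}\,\mathbb E\sqrt W\ge\frac\varepsilon{\sqrt2}\cdot\frac{\mu^{3/2}}{(\mathbb EW^2)^{1/2}}\ge\frac\varepsilon{2B}.$$

Now $\mathbb E[\bar D_k(X^n)\mid\Theta]\le\min_f\mathbb E[L_f\mid\Theta]$. Take the $f$ that uses $s_1$ in the tie contexts with $G(\mathbf c)>0$, and $s_0$ elsewhere. There are $M^{2k-2\ell+2}$ tie contexts, so

$$\mathbb E\,\bar D_k(X^n)\le D_0-\frac{c\,\eta\,\varepsilon}{kM^{2\ell}B}+C\eta\varrho.\tag{8}$$

*An arbitrary denoiser.* Fix a frame, and let $\mathcal O$ denote the outputs outside it. Given $\mathcal O$, the frame has density $\mu_0+\eta\,\mathbb E[1_{\mathcal G}\Delta\mid\mathcal O]$. Under $\mu_0$, no estimate of a symbol has expected loss below $D_0$, by Lemma 4(i). The same holds for scored symbols in the remainder. The frames are exchangeable, so (2) gives

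$$\mathbb E\,L_{\hat X^n}\ge D_0-C\eta\Big(\mathbb E\big\|\mathbb E[H\mid\mathcal O]\big\|_1+\varrho\Big).\tag{9}$$

We bound the posterior mean of $H$ by symmetrization. For each $j$ draw two independent candidates $(Y_j^\pm,\zeta_j^\pm)$, with corresponding functions $h_j^\pm$. Let a fair sign $\xi_j$ select the one used in $\Theta$. The unused candidates are independent of $\mathcal O$, and their functions have mean zero. Therefore

$$\mathbb E[H\mid\mathcal O]=\mathbb E\Big[\frac1N\sum_j\xi_j(h_j^+-h_j^-)\,\Big|\,\mathcal O\Big].$$

Let $\bar\xi_j$ be the mean of $\xi_j$ given $\mathcal O$ and all the candidates. By Jensen's inequality and $|TV|\le1$, the quantity $\mathbb E\|\mathbb E[H\mid\mathcal O]\|_1$ is at most a sum of four terms of the form

$$\mathbb E\Big\|\frac1N\sum_ju_j\,\psi(\cdot-Y'_j)\Big\|_1,$$

where $|u_j|=|\bar\xi_j|$ and the $Y'_j$ are independent and uniform. Define the positive operator $\mathsf M=\sum_j\psi_2(\cdot-Y'_j)\otimes\psi_2(\cdot-Y'_j)$ on $L^2(\mathcal A^d)$. The norm inside the expectation is at most

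$$\Big(\|\psi_1\|_1+\sqrt{\|\mathsf M\|/N}\Big)\Big(\frac1N\sum_j\bar\xi_j^2\Big)^{1/2}.$$

We use the matrix Chernoff bound [12, Theorem 5.1.1]. It states that if $\mathsf M$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\Gamma$, then

$$\mathbb E\|\mathsf M\|\le(e-1)\|\mathbb E\mathsf M\|+\Gamma\ln D.$$

Here $D=M^d$, $\Gamma=\|\psi_2\|_2^2$, and $\mathbb E\mathsf M$ has eigenvalues $N|\hat\psi_2(\chi)|^2$. So (W3) gives $\mathbb E\|\mathsf M\|\le CkB^2N\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big\|\mathbb E[H\mid\mathcal O]\big\|_1\le C\sqrt k\,B\varepsilon\,\big(\mathbb E\bar\xi_1^2\big)^{1/2}.\tag{10}$$

The last factor is bounded as in Assouad's method [11]. Conditioning also on $\xi_2,\dots,\xi_N$ shows that $\mathbb E|\bar\xi_1|$ is at most the expected total variation distance between the laws of $\mathcal O$ under the two choices of $\xi_1$.

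Suppose that $\mathcal G$ holds for both choices. The two output densities $\nu,\nu'$ of a frame are then at least $1/2$, and

$$|\nu-\nu'|\le\frac{4\eta}N\max_\pm|\psi(z^\circ-Y_1^\pm)|.$$

Since $4\eta\le1$, condition (W2) gives

$$\big\langle(\sqrt\nu-\sqrt{\nu'})^2\big\rangle\le\big\langle\min\{|\nu-\nu'|,|\nu-\nu'|^2\}\big\rangle\le8\eta B/n.$$

Squared Hellinger distance is subadditive over independent frames, and its square root bounds the total variation distance. Hence

$$\mathbb E\bar\xi_1^2\le\mathbb E|\bar\xi_1|\le\sqrt{8\eta B}+2e^{-k^2/20}.\tag{11}$$

*Conclusion.* Combining (6)–(11),

$$\bar R_k(\hat X^n)\ge\eta\varepsilon\left(\frac c{kM^{2\ell}B}-C\sqrt k\,B\Big((\eta B)^{1/4}+e^{-k^2/40}\Big)\right).$$

Both $M^{2\ell}$ and $B$ are bounded by powers of $k$. Take $\eta$ to be a sufficiently large negative power of $k$. For large $k$ the subtracted term is then at most half of the first, and the lemma follows. □

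### 5.3 Choice of the signal

**Proof of the lower bounds in Theorem 1** We verify (W1)–(W4) with $B$ a fixed power of $k$. Since $2k-d=\mathcal O(\ln k)$, exchanging $d$ and $2k$ in an exponent with a bounded coefficient costs only a power of $k$.

Let $Q_p$ be the distribution $\sigma_j^p/S_p$ on the characters of $\mathcal A$, and put

$$A(p)=\sum_jQ_p(j)\ln\frac1{\sigma_j}=-\frac{\partial}{\partial p}\ln S_p.$$

Then $H(Q_p)=\ln S_p+pA(p)$. The function $E(p)=(R-\ln S_p)/(2+p)$ satisfies

$$E'(p)=\frac{A(p)-E(p)}{2+p}.\tag{12}$$

For part (a), let $p$ maximize this function on $[0,2]$, and write $E=E_{\rm hi}(R)$.

*Case 1: $p<2$.* By (12), $A(p)\le E$, with equality if $p>0$. In either event $pA(p)=pE$, so $H(Q_p)=R-2E$. Put $\varepsilon=e^{-2kE}$.

Let $\sigma$ be the value of $\sigma_\chi$ on a type nearest to $Q_p$. Let $\mathcal L=\{\chi:\sigma_\chi=\sigma\}$ and $N=|\mathcal L|$. Then

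$$\sigma\ge c\,e^{-dA(p)}\ge c\,\varepsilon,\qquad N\ge k^{-C}e^{2kH(Q_p)}=k^{-C}n\varepsilon^2.$$

Take $\phi=\phi_2=(\varepsilon/\sigma)\mathbf e_{\mathcal L}$, which satisfies (W1). The function $\psi=\psi_2$ has exactly $N$ non-zero Fourier coefficients, each of modulus $\varepsilon$. Thus $\|\psi\|_2^2=N\varepsilon^2$ and $\|\psi\|_\infty\le N\varepsilon$, which gives (W3) and (W4). The left side of (W2) is at most $\varepsilon^2/N\le k^C/n$.

*Case 2: $p=2$ and $R\ge R_c$.* Now $E=(R-\kappa(2))/4$. By (12) we have $E\le A(2)$, so $R$ is bounded. Put

$$\varepsilon=e^{-dE},\qquad K=e^{d\kappa(2)}=\|\psi_0\|_2^2,\qquad N=\lceil K/\varepsilon^2\rceil,\qquad\mathcal L=\{\chi:\sigma_\chi>d\varepsilon\}.$$

Since $K/\varepsilon^2\ge1$, we have $K\le N\varepsilon^2\le2K$. From $\sum_\chi\sigma_\chi^2=K$ we obtain

$$|\mathcal L|\le N,\qquad\|T\mathbf e_{\mathcal L}\|_\infty\le\sum_{\chi\in\mathcal L}\sigma_\chi\le\frac K{d\varepsilon}\le N\varepsilon.\tag{13}$$

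Take $\phi_1=\mathbf e$, $\phi_2=-\mathbf e_{\mathcal L}$ and $\psi_2=\psi$. Then (W1) holds. Since $\|\psi\|_2^2\le K$ and $|\hat\psi|\le d\varepsilon$, so does (W3). The left side of (W2) is at most $K/N^2\le e^{-dR}\le k^C/n$.

For (W4) we use the following fact. For large $d$, a sum of $d$ independent copies of a fixed bounded variable exceeds its mean by more than $\ln d$ with probability at most $\frac12-d^{-1/2}$. This follows from the Berry–Esseen theorem, and is trivial if the variable is constant. We apply it once in frequency and once in space.

Under the product distribution $\sigma_\chi^2/K$, the variable $\ln\sigma_\chi$ is such a sum, with mean $-dA(2)\le\ln\varepsilon$. Hence

$$\|\psi\|_2^2=\sum_{\chi\notin\mathcal L}\sigma_\chi^2\ge K\big(\tfrac12+d^{-1/2}\big).$$

Under the product density $\psi_0^2/K$, the variable $\ln\psi_0$ is such a sum, with mean $d\kappa'(2)$. The assumption $R\ge R_c$ gives

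$$d\kappa'(2)\le d\,\frac{R+3\kappa(2)}4=\ln\frac K\varepsilon\le\ln(N\varepsilon).$$

Let $\mathcal P=\{\psi_0>dN\varepsilon\}$. By (13), $|\psi|\le(1+1/d)\psi_0$ on $\mathcal P$. Hence

$$\langle\psi^21_{\mathcal P}\rangle\le(1+1/d)^2K\big(\tfrac12-d^{-1/2}\big)\le K/2.$$

It follows that $\langle\psi^21_{\mathcal P^c}\rangle\ge Kd^{-1/2}$. Outside $\mathcal P$ we have $|\psi|\le2dN\varepsilon$. So the left side of (W4) is at least $Kd^{-1/2}/(2d)^2$, and (W4) holds.

In both cases Lemma 5 gives $\bar R^*_{k,n}\ge k^{-C}e^{-2kE}$. This proves (a).

*Case 3: $R\le R_c$.* For $1\le\alpha\le2$ put

$$r=\alpha\kappa'(\alpha)-\kappa(\alpha),\qquad R(\alpha)=\alpha r-\kappa(\alpha).$$

Then $R(1)=\mathsf C$ and $R(2)=R_c$. If $R>\mathsf C$, choose $\alpha$ with $R(\alpha)=R$, and otherwise choose $\alpha=1$. Write $\kappa,\kappa'$ for the values at this $\alpha$. In both cases $R\le\alpha r-\kappa$, and direct substitution gives

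$$r-\kappa'=\frac{(\alpha-1)R-\kappa}{\alpha^2}.\tag{14}$$

Convexity and $\kappa(1)=0$ give $r\ge\kappa'\ge0$.

Put $N=\lceil e^{dr}\rceil$ and $\varepsilon=e^{d\kappa'}/N$. Splitting $\psi_0=\psi^>+\psi^\le$ at $t=N\varepsilon$, we obtain from (1)

$$\|\psi^>\|_1\le2\varepsilon,\qquad\|\psi^\le\|_2^2\le2N\varepsilon^2.$$

Again let $\mathcal L=\{\chi:\sigma_\chi>d\varepsilon\}$. For $\chi\in\mathcal L$, the Fourier coefficient of $\psi^\le$ has modulus at least $\sigma_\chi-2\varepsilon\ge\sigma_\chi/2$. Therefore

$$\|T\mathbf e_{\mathcal L}\|_2^2\le8N\varepsilon^2,\qquad|\mathcal L|\le8N/d^2,\qquad\|T\mathbf e_{\mathcal L}\|_\infty\le8N\varepsilon/d.\tag{15}$$

Take

$$\phi_1=\mathbf e,\qquad\phi_2=-\mathbf e_{\mathcal L},\qquad\psi_1=\psi^>,\qquad\psi_2=\psi^\le-T\mathbf e_{\mathcal L}.$$

Then (W1) holds. So does (W3), because $\|\psi_2\|_2\le5\varepsilon\sqrt N$ and $|\hat\psi_2|\le|\hat\psi|+2\varepsilon\le(d+2)\varepsilon$.

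For (W2), note that $\min\{x,x^2\}\le x^\alpha$ for $x\ge0$, and that $|\psi|\le2\max\{\psi_0,|T\mathbf e_{\mathcal L}|\}$. The left side of (W2) is thus at most

$$4N^{-\alpha}e^{d\kappa}+32\varepsilon^2/N\le4e^{-d(\alpha r-\kappa)}+32e^{-d(3r-2\kappa')}.$$

Since $(3r-2\kappa')-(\alpha r-\kappa)=(2-\alpha)(r-\kappa')\ge0$, this is at most $36e^{-dR}\le k^C/n$.

For (W4), consider the distribution proportional to $w^\alpha$. It has entropy $\ln M-r$, and under it $\ln(Mw)$ has mean $\kappa'$. A nearest type therefore has uniform measure at least $k^{-C}/N$, and $\psi_0\ge cN\varepsilon$ on that type. By (15), $\psi\ge cN\varepsilon/2$ there. This gives (W4).

Finally $\varepsilon\ge\frac12e^{-2k(r-\kappa')}$, and (14) gives

$$r-\kappa'\le\frac{3\alpha-2}{\alpha^2}\,E_{\rm lo}(R)\le\frac98E_{\rm lo}(R).\tag{16}$$

Lemma 5 now proves (b). □

## 6 Regret of the DUDE

Theorem 1 improves on the known *bound* for the DUDE. We now show, for the BSC, that the DUDE itself is suboptimal. Put $q=2\delta(1-\delta)$. With Hamming loss, the DUDE $\hat X^{n,k}_{\rm univ}$ flips $Z_i$ when the relative frequency of that symbol in the context $\mathbf C_i$ is less than $q$ [1].

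**Theorem 6.** Consider the BSC with $0<\delta<1/2$ and Hamming loss. For all sufficiently large $k$ and all $n\ge k^24^k$,

$$\bar R_k\big(\hat X^{n,k}_{\rm univ}\big)\ge k^{-C}\,\frac{2^k}{\sqrt n}.$$

**Proof** Put $t=2^{k-\ell}/\sqrt n\le1/k$. In the source of Example 3, decrease $\lambda$ slightly so that $\Pr(Z_i=1\mid Z_{\setminus i})=q+t$ in every tie context. Properties (i) and (iii) of Lemma 4 persist.

By (6), the regret is at least the excess loss of the DUDE over the Bayes rule $s_0$. Given all outputs, every flip has non-negative excess loss. Flipping a $1$ in a tie context has excess loss

$$\frac t{(1-2\delta)(q+t)}\ge t.$$

Call a context *isolated* if it cannot occur at two distinct positions within distance $k$ of each other. Occurrence at distance $j\le k$ forces $c_u=c_{u-j}$ for $\ell\le u\le k$, $u\ne j$. So among the $4^{k-\ell+1}$ tie contexts, a fraction at most $k2^{\ell-k}$ is not isolated.

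Let $I_{\mathbf c}$ be the set of scored positions with context $\mathbf c$, and put $\mu_{\mathbf c}=\mathbb E|I_{\mathbf c}|$. Property (iii) gives $\mu_{\mathbf c}\ge n4^{-k}/2\ge k^2/2$. Since $\sum_{\mathbf c}\mu_{\mathbf c}\le n$, at most a quarter of the tie contexts have $\mu_{\mathbf c}>t^{-2}$. Hence at least half of the tie contexts are isolated and have $\mu_{\mathbf c}\le t^{-2}$. Fix one of these.

Occurrences more than $4k$ positions apart are independent, so $\operatorname{var}|I_{\mathbf c}|\le9k\mu_{\mathbf c}$. By Chebyshev's inequality, $\mu_{\mathbf c}/2\le|I_{\mathbf c}|\le2t^{-2}$ with probability at least $1/2$.

Because $\mathbf c$ is isolated, the event $I_{\mathbf c}=I$ depends only on the outputs outside $I$. Given this event and those outputs, the symbols $Z_i$, $i\in I$, lie in different blocks. They are therefore independent Bernoulli variables with parameter $q+t$. For $|I|$ in the above range, the Berry–Esseen theorem shows that their average lies in $(q/2,q)$ with probability at least $c$. In that event the DUDE flips every $1$ in the context.

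The expected number of flipped ones is thus at least $cn4^{-k}$ in each of at least $4^{k-\ell}$ contexts. The regret is at least $ct4^{-\ell}$, and $\ell=\mathcal O(\ln k)$. □

With the upper bound of [1], this shows that the DUDE has exponent exactly $(R-\ln2)/2$ at every fixed rate $R>\ln2$. That is the term $p=0$ in $E_{\rm hi}(R)$. By (12), it is strictly less than $E_{\rm hi}(R)$ when $R<\ln\frac2{1-2\delta}$, and the denoiser of Section 4 is then better by a power of $n$. At all higher rates $p=0$ is a maximizer, and Case 1 shows that the DUDE has the optimal exponent.

## 7 Discussion

The function $E(p)$ is a concave function divided by a positive affine one, so (12) identifies its maximum. Put

$$R_1=\kappa(2)+4A(2),\qquad R_2=\ln M-\frac2M\ln|\det\mathbf\Pi|.$$

The maximum is at $p=2$ for $R\le R_1$, at $p=0$ for $R\ge R_2$, and in the interior otherwise.

The lower bound shows what is hard in each regime. Above $R_2$, essentially all $M^{2k}$ Fourier coefficients of the context distribution must be estimated. Between $R_1$ and $R_2$, the channel attenuates most of them so much that they can be ignored. Between $R_c$ and $R_1$, the hardest contexts come from a sparse random code.

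The last regime exists because of an uncertainty principle. If $w_2$ is the distribution proportional to $w^2$, then

$$R_1-R_c=2\big(H(w_2)+H(Q_2)-\ln M\big).$$

The distributions $w_2$ and $Q_2$ are the squared moduli of a unit vector and of its unitary Fourier transform. Their entropies therefore sum to at least $\ln M$ [14], and so $R_c\le R_1$.

In this regime the regret is $(e^{k\kappa(2)}/\sqrt n)^{1/2}$, up to a power of $k$. The quantity in parentheses is the lower bound conjectured in [2, Section 4], evaluated at the uniform input distribution in place of a loss-neutral one. The true regret here is its square root.

The critical rate in Theorem 1(a) cannot be lowered. The function maximized in $E_{\rm lo}$ has value $(R-\kappa(2))/4$ and derivative $(R-R_c)/16$ at $\alpha=2$. Hence $E_{\rm lo}(R)>E_{\rm hi}(R)$ for every $R<R_c$.

Three questions remain open. The first is the exact exponent for $\mathsf C<R<R_c$, where the ratio of our two bounds is at most the factor $(3\alpha-2)/\alpha^2$ in (16). The second is the exponent for channels without additive symmetry. The third is computational: the denoiser of Section 4 searches a very large family of rules, and we have not shown that its regret can be attained in time polynomial in $n$.

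## References

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 51(1):5–28, 2005.

[2] K. Viswanathan and E. Ordentlich. Lower limits of discrete universal denoising. Technical Report HPL-2006-71, HP Laboratories, 2006. Journal version in *IEEE Transactions on Information Theory*, 55(3), 2009. Section numbers refer to the report.

[3] M. V. Johns Jr. Two-action compound decision problems. In *Proc. 5th Berkeley Symposium on Mathematical Statistics and Probability*, pages 463–478, 1967.

[4] E. Ordentlich, K. Viswanathan, and M. J. Weinberger. Twice-universal denoising. *IEEE Transactions on Information Theory*, 59(1), 2013.

[5] T. Moon and T. Weissman. Discrete denoising with shifts. *IEEE Transactions on Information Theory*, 55(11), 2009. arXiv:0708.2566.

[6] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

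[7] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[8] B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60(3), 1999.

[9] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

[10] S. Yagli and P. Cuff. Exact exponent for soft covering. *IEEE Transactions on Information Theory*, 65(10), 2019.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

[13] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[14] H. Maassen and J. B. M. Uffink. Generalized entropic uncertainty relations. *Physical Review Letters*, 60(12):1103–1106, 1988.
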